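# Stability and Pole Counts of Feedback Networks from Frequency-dependent Passivity Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider well-posed networks of linear time-invariant systems without imaginary poles, coupled by an arbitrary constant real matrix. If a dissipativity inequality holds at each frequency, the number of unstable closed-loop poles is a sum of integers, each computed from one subsystem and its supply rate. For systems without imaginary zeros, this yields a stability test in terms of passivity indices. For two stable systems, a recent theorem requires two compensation inequalities at every frequency. We show that one suffices, and that it may change with frequency, if a product of two passivity deficits stays uniformly below one. Whenever the new test fails, arbitrarily small errors in the indices permit instability. For general networks, this converse also replicates the channels and slightly perturbs the coupling. Finally, the two-inequality theorem extends to nonlinear time-varying systems of finite gain, given a uniform margin and well-posedness at all reduced loop gains.

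*Keywords:* passivity indices, feedback stability, networks, converse theorems

## 1. Introduction

Passivity indices measure how far a system is from being passive. With constant indices, the stability of a network follows from one matrix inequality, which balances the deficit of some subsystems against the surplus of others (Moylan and Hill, 1978). Matrix-valued indices refine this balance across channels (Ru et al., 2026).

Frequency-dependent indices refine it across frequencies. Let $\nu_i(\omega)$ and $\rho_i(\omega)$ be the input feedforward (IFP) and output feedback (OFP) passivity indices of two stable linear time-invariant (LTI) systems without imaginary zeros. Jane-Soneira et al. (2026, Theorem 2) show that their well-posed feedback loop is stable if, at every frequency, both

$$\nu_1(\omega)+\rho_2(\omega)>0 \tag{1a}$$

$$\nu_2(\omega)+\rho_1(\omega)>0 \tag{1b}$$

hold. They point to linearity as the limitation of this result and leave arbitrary interconnections for future work.

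Two other approaches are closely related. The extended passivity theorem needs only (1a), but it needs it at all frequencies, together with a stable inverse of the second system (Bao and Lee, 2007; Lee et al., 2026, Theorem 2). Frequency-wise quadratic constraints allow the certificate to change between bands (Griggs et al., 2007; Khong and Lanzon, 2025; Zhang et al., 2025). In the recent general formulations of Hallinan and Lestas (2026) and Liu et al. (2026), these constraints are imposed at every loop gain $\tau\in(0,1]$, and open-loop poles with positive real part are excluded.

*Contributions:* Theorem 1 counts the unstable poles of a well-posed LTI network with constant real coupling under a frequency-wise dissipativity condition. The subsystems may be unstable but may not have imaginary poles. Theorems 2 and 3 turn the count into tests on the indices, for networks and for two systems. The latter strictly weakens (1). Both tests have converses that hold up to arbitrarily small errors in the data, with replicated channels in the network case. Theorem 4 removes linearity and time invariance from condition (1) for systems of finite gain, under a uniform margin and the usual well-posedness assumption.

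## 2. Preliminaries and Problem Statement

*Notation:* We write $A^*$ for the conjugate transpose, $\bar A$ for the entrywise conjugate, and $\mathrm H\{A\}\doteq(A+A^*)/2$. The Euclidean norm is $|\cdot|$ and the induced norm is $\|\cdot\|$. For real $t$, let $t^-\doteq\max\{-t,0\}$. If $g$ is continuous and nonzero on $[0,\infty)$, then $\Delta\arg g$ is the change of a continuous argument of $g$ from $0$ to $\infty$, provided the limit exists.

Except in Section 3.4, the subsystems are proper real rational matrices $H_i(s)$ of size $m_i\times m_i$, $i=1,\dots,N$, without imaginary poles. Let $P_i$ be the number of poles of $H_i$ with positive real part, counted with McMillan multiplicity. Set $H\doteq\operatorname{diag}(H_i)$ and $n\doteq\sum m_i$. For scalars $a_1,\dots,a_N$, set $[a]\doteq\operatorname{diag}(a_iI_{m_i})$.

**Definition 1** (Network). For $M\in\mathbb R^{n\times n}$, consider

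$$y=Hu,\qquad u=r-My. \tag{2}$$

The network is *well posed* if $I+MH(\infty)$ is regular. Its poles are the eigenvalues of the closed-loop state matrix formed from minimal realizations of the $H_i$. It is *stable* if all its poles have negative real part. The number of poles with positive real part is denoted by $P$.

The feedback loop of two systems is the case

$$M=\begin{bmatrix}0&I\\-I&0\end{bmatrix}. \tag{3}$$

It is well posed exactly when $-1\notin\operatorname{spec}\{H_1(\infty)H_2(\infty)\}$.

For a well-posed network, $\det(I+MH)$ is a nonzero constant times the ratio of the closed-loop and open-loop characteristic polynomials. This gives the Nyquist criterion (cf. Desoer and Wang, 1980): if $I+MH(j\omega)$ is regular for all $\omega\ge0$, then the network has no imaginary poles and

$$P=\sum_iP_i-\frac1\pi\,\Delta\arg\det(I+MH(j\omega)). \tag{4}$$

Our aim is to evaluate (4) from subsystem data, and to determine when the indices alone guarantee stability.

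## 3. Frequency-Dependent Passivity Analysis

### 3.1. Definitions and Properties

**Definition 2** (Indices). Suppose that $H_i$ has no imaginary zeros, that is, $H_i(j\omega)$ is regular for all real $\omega$. Its IFP index, OFP index and *deficit product* are the continuous functions

$$\nu_i\doteq\lambda_{\min}(\mathrm H\{H_i(j\omega)\}),\qquad \rho_i\doteq\lambda_{\min}(\mathrm H\{H_i(j\omega)^{-1}\}),\qquad \ell_i\doteq\nu_i^-\rho_i^-.$$

**Proposition 1** (Elementary properties). At each frequency:

(i) If $y=H_iu$, then $\operatorname{Re}u^*y\ge\nu_i|u|^2$ and $\operatorname{Re}u^*y\ge\rho_i|y|^2$.

(ii) $\nu_i$ and $\rho_i$ have the same sign.

(iii) $\nu_i\le\|H_i\|$ and $\rho_i\le1/\|H_i\|$.

(iv) Every eigenvalue $z$ of $H_i$ satisfies $\nu_i\le\operatorname{Re}z$ and $\rho_i\le\operatorname{Re}(1/z)$.

*Proof.* Item (i) is the Rayleigh bound. Item (ii), also noted by Jane-Soneira et al. (2026), follows from $\mathrm H\{H_i\}=H_i^*\mathrm H\{H_i^{-1}\}H_i$. For (iii) and (iv), apply (i) to a leading singular vector and to an eigenvector, respectively. ∎

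**Definition 3** (Separating supply rates). Let $a_i,b_i,d_i$ be real continuous functions of $\omega\in[0,\infty)$ with $d_i>0$. The supply rates

$$w_i(u,y)\doteq d_i\operatorname{Re}u^*y-a_i|u|^2-b_i|y|^2$$

are *separating* if, at every $\omega\in[0,\infty)$,

$$w_i(v,H_i(j\omega)v)\ge0\quad\text{for all } i \text{ and all } v\in\mathbb C^{m_i}, \tag{5}$$

$$\mathrm H\{[d]M\}+M^\top[a]M+[b]\succ0. \tag{6}$$

Inequality (6) says that $\sum_iw_i(u_i,y_i)<0$ whenever $u=-My$ and $y\ne0$. It is a frequency-wise form of the condition of Moylan and Hill (1978), and an instance of quadratic separation (Iwasaki and Hara, 1998). No signs are prescribed for $a_i$ and $b_i$, and no margin is required as $\omega\to\infty$.

**Definition 4** (Admissible weights). Numbers $\alpha_i,\beta_i\ge0$ with $\alpha_i+\beta_i>0$ are *admissible at* $\omega$ if

$$Q(\omega)\doteq\mathrm H\{[\alpha+\beta]M\}+M^\top[\alpha\nu(\omega)]M+[\beta\rho(\omega)]\succ0. \tag{7}$$

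By Proposition 1(i), admissible weights that depend continuously on $\omega$ give separating supply rates with

$$a_i=\alpha_i\nu_i,\qquad b_i=\beta_i\rho_i,\qquad d_i=\alpha_i+\beta_i. \tag{8}$$

### 3.2. Counting Unstable Poles

**Theorem 1** (Decentralized pole count). Let the network (2) be well posed and have separating supply rates. Define

$$\xi_i\doteq\frac{b_i-a_i}{d_i},\qquad x_i\doteq\xi_i+\sqrt{1+\xi_i^2}>0.$$

Then $x_i(\omega)I+H_i(j\omega)$ is regular for all $\omega\ge0$, and

$$c_i\doteq-\frac1\pi\,\Delta\arg\det\big(x_i(\omega)I+H_i(j\omega)\big)$$

exists and is an integer. The network has no imaginary poles, and

$$P=\sum_{i=1}^N(P_i+c_i). \tag{9}$$

In particular, it is stable if and only if this sum is zero.

*Proof.* Part (a) diagonalizes the supply rates. Part (b) bounds $(x_iI+H_i)^{-1}$ uniformly in $\omega$. Part (c) compares the frequencies $\omega$ and $-\omega$, and Part (d) evaluates (4). We omit the frequency argument.

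*Part (a):* Suppose that $(I+MH)u=0$ and set $y=Hu$. Then (5) and (6) force $y=0$, so $u=0$. Hence $I+MH$ and $I+HM$ are regular. By well-posedness, their inverses are bounded uniformly in $\omega$.

For port $i$, introduce the orthonormal coordinates

$$e=\frac{x_iu+y}{\sqrt{1+x_i^2}},\qquad f=\frac{u-x_iy}{\sqrt{1+x_i^2}}.$$

Since $x_i-1/x_i=2\xi_i$, we have

$$w_i(u,y)=\mu_i|e|^2-\kappa_i|f|^2,\qquad \mu_i=\frac{d_i}{2x_i}-a_i,\qquad \kappa_i=\frac{d_ix_i}{2}+a_i. \tag{10}$$

Here $\mu_i+\kappa_i>0$. If $\mu_i$ were negative, $w_i$ would be negative definite, contrary to (5). Thus $\mu_i\ge0$.

Let $V_i$ be the space of all $y'\in\mathbb C^n$ such that $(I+HM)y'$ vanishes outside block $i$. It has dimension $m_i$. For $y'\in V_i$ and $u'=-My'$, we have $y'_k=H_ku'_k$ for all $k\ne i$. So (5) and (6) give $w_i(u'_i,y'_i)<0$ unless $y'=0$. Consequently $\kappa_i>0$. Moreover, the map from $y'$ to the coordinate $f'$ of $(u_i',y_i')$ is injective, and hence a bijection from $V_i$ to $\mathbb C^{m_i}$.

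*Part (b):* Fix $v\in\mathbb C^{m_i}$ and let $(e,f)$ be the coordinates of $(v,H_iv)$. Choose $y'\in V_i$ with $f'=f$. If $f=0$, then $y'=0$ and $e'=0$. Otherwise,

$$\mu_i|e'|^2<\kappa_i|f|^2\le\mu_i|e|^2.$$

In both cases $|e'|\le|e|$, so $(u_i',y_i')$ is within distance $2|e|$ of $(v,H_iv)$.

The only possibly nonzero block of $(I+HM)y'$ is

$$y_i'-H_iu_i'=(y_i'-H_iv)-H_i(u_i'-v).$$

Its norm is at most $2(1+\|H_i\|)|e|$. By Part (a), $|y'|$ is bounded by a multiple of $|e|$ that does not depend on $\omega$. The same then holds for $|u'|$ and $|v|$. Since $|e|\le|(x_iI+H_i)v|$, we obtain

$$\sup_{\omega\ge0}\|(x_iI+H_i)^{-1}\|<\infty. \tag{11}$$

*Part (c):* Set $F\doteq(I+MH)([x]+H)^{-1}$. We claim that $(1-t)F+t\bar F$ is regular for all $t\in[0,1]$. Let $z$ be in its kernel, and define

$$u^0=([x]+H)^{-1}z,\quad y^0=Hu^0,\qquad u^1=([x]+\bar H)^{-1}z,\quad y^1=\bar Hu^1.$$

The pair $(u,y)=(1-t)(u^0,y^0)+t(u^1,y^1)$ satisfies $u+My=0$.

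Because $w_i$ has real coefficients, (5) also holds for $\bar H_i$. Thus $w_i\ge0$ at both $(u_i^0,y_i^0)$ and $(u_i^1,y_i^1)$. These two points have the same coordinate $e$, and (10) is concave in $f$. Hence $w_i(u_i,y_i)\ge0$ for all $i$. Now (6) gives $y=0$, so $u=0$ and $z=[x]u+y=0$. This proves the claim. It follows that $W\doteq F\bar F^{-1}$ has no eigenvalue in $(-\infty,0]$.

*Part (d):* As $\omega\to\infty$, we have $\bar H-H\to0$. By (11),

$$([x]+H)^{-1}([x]+\bar H)\to I. \tag{12}$$

Let $\varphi_i$ be a continuous argument of $\det(x_iI+H_i)$. By (12), $e^{-2j\varphi_i}\to1$, so $\varphi_i$ converges to a multiple of $\pi$. Since $\varphi_i(0)$ is also a multiple of $\pi$, the number $c_i$ is a well-defined integer.

Furthermore, $W(0)=I$ and

$$W=(I+MH)([x]+H)^{-1}([x]+\bar H)(I+M\bar H)^{-1}\to I.$$

Proposition 2 in the Appendix gives $\Delta\arg\det W=0$. As $\det W=\det F/\overline{\det F}$, it follows that $\Delta\arg\det F=0$. Inserting $\det(I+MH)=\det F\prod_i\det(x_iI+H_i)$ into (4) proves (9). ∎

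**Remark 1** (Meaning of $c_i$). For the supply rates (8), the inequality $\kappa_i>0$ is equivalent to

$$\alpha_i(\nu_i+x_i)+\beta_ix_i(1+\rho_ix_i)>0. \tag{13}$$

If $-\lambda<0$ is an eigenvalue of $H_i(j\omega)$, Proposition 1(iv) turns (13) into $(\lambda-x_i)(\beta_ix_i/\lambda-\alpha_i)>0$. Hence $\lambda>x_i$ if and only if $\beta_i>\alpha_i$. At finite frequencies, $c_i$ therefore registers a crossing of the negative real axis by an eigenlocus of $H_i$ exactly when the OFP index carries the larger weight.

### 3.3. Stability of Feedback Interconnections

A negative eigenvalue of $H_i(j\omega)$ forces $\ell_i(\omega)\ge1$. Remark 1 thus suggests the following condition, which involves only $M$ and the indices.

> **(S)** There is a $\delta>0$ such that, at every $\omega\in[0,\infty)$, some admissible weights satisfy $\alpha_i\ge\beta_i$ for all $i$ with $\ell_i(\omega)>1-\delta$.

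At each frequency, this is a linear matrix inequality in $2N$ scalars.

The indices do not reveal the number of channels, since $I_k\otimes H_i$ has the same indices as $H_i$. Let $M^{(k)}$ be the matrix with blocks $I_k\otimes M_{il}$, which describes the same wiring with every channel replicated $k$ times. Replication leaves (S) unchanged.

**Theorem 2** (Network stability theorem and converse). Let the network (2) be well posed, and let no $H_i$ have imaginary zeros.

(i) If (S) holds, then the network has no imaginary poles and $P=\sum_iP_i$. In particular, it is stable if all $H_i$ are stable.

(ii) Suppose that all $H_i$ are stable and (S) fails. Then for every $\varepsilon>0$ there is a well-posed network of $N$ stable systems that has a pole with positive real part. Its indices differ from $\nu_i,\rho_i$ by at most $\varepsilon$ at all frequencies, and its real coupling matrix is within $\varepsilon$ of $M^{(n+2)}$.

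**Remark 2.** The perturbation of the coupling cannot be omitted in general. For $M=0$, all networks of stable systems are stable, although (S) may fail. Replication as a means of making a multiplier test exact is known from the structured singular value (Bercovici et al., 1994). For converses with a single integral quadratic constraint, see Khong and Kao (2019).

*Proof of Theorem 2.* Parts (a) and (b) prove (i) by showing that all $c_i$ vanish. For (ii), Part (c) extracts signals from the failure of (S), and Part (d) realizes them by stable systems.

*Part (a):* The weights that (S) provides at a frequency $\omega'$ remain admissible in a neighborhood of $\omega'$. Shrink it so that $\ell_i<1-\delta/2$ on it for every $i$ with $\ell_i(\omega')\le1-\delta$. Since (7) is linear in the weights, a partition of unity gives continuous admissible weights with

$$\ell_i(\omega)\ge1-\delta/2\quad\Longrightarrow\quad\alpha_i(\omega)\ge\beta_i(\omega). \tag{14}$$

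Theorem 1 applies to the supply rates (8).

*Part (b):* Fix $i$ and set $A\doteq(x_iI+H_i)/(1+x_i)$. This function is bounded, $A(0)$ is real, and its limit points as $\omega\to\infty$ are real. By Proposition 2, $c_i=0$ if no matrix in the closure of its range has an eigenvalue in $(-\infty,0]$.

Suppose otherwise. Then there are frequencies $\omega_k$, not necessarily distinct, and eigenvalues $z_k$ of $H_i(j\omega_k)$ such that $(x_i(\omega_k)+z_k)/(1+x_i(\omega_k))$ has a nonpositive real limit. The $z_k$ are bounded, so the $x_i(\omega_k)$ must be bounded too. Along a subsequence,

$$x_i(\omega_k)\to x,\qquad z_k\to-\lambda,\qquad \frac{\beta_i(\omega_k)}{\alpha_i(\omega_k)+\beta_i(\omega_k)}\to\theta,$$

where $0\le x\le\lambda$. By (11), $x<\lambda$.

Proposition 1(iv) gives $\liminf_k\ell_i(\omega_k)\ge1$, so $\theta\le1/2$ by (14). Now divide (13) by $\alpha_i+\beta_i$, apply Proposition 1(iv), and take the limit. This gives

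$$(\lambda-x)\big(\theta x/\lambda-(1-\theta)\big)\ge0,$$

which is impossible for $x<\lambda$ and $\theta\le1/2$. Thus $c_i=0$, and (i) follows.

*Part (c):* It suffices to prove (ii) for $\varepsilon\in(0,1)$ with tolerance $2\varepsilon$. Since (S) fails for $\delta=\varepsilon^2$, there is a frequency $\omega_0$ at which no admissible weights satisfy $\alpha_i\ge\beta_i$ for all $i$ in

$$\mathcal I\doteq\{i:\ell_i(\omega_0)>1-\varepsilon^2\}.$$

Consider the convex cone of matrices $Q(\omega_0)$ obtained from all $\alpha_i,\beta_i\ge0$ with $\alpha_i\ge\beta_i$ on $\mathcal I$. It contains no positive definite matrix, because otherwise adding a small constant to all weights would make them admissible. By the separating hyperplane theorem, there is a real matrix $Y\succeq0$, $Y\ne0$, with $\operatorname{tr}(YQ)\le0$ on the cone.

Write $Y=\sum_{k=1}^ny^k(y^k)^\top$ with real $y^k$, and set $u^k=-My^k$. Stack the $i$-th blocks of these vectors into $u_i,y_i\in\mathbb R^{nm_i}$. Then $u=-M^{(n)}y$ and $y\ne0$. Taking one nonzero weight at a time shows that

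$$u_i^\top y_i\ge\nu_i(\omega_0)|u_i|^2\ \text{ for all } i,\qquad u_i^\top y_i\ge\rho_i(\omega_0)|y_i|^2\ \text{ for } i\notin\mathcal I. \tag{15}$$

Choose unit vectors $v_i\in\mathbb R^{m_i}$ and a small $t>0$. Append $tv_i$ to $u_i$ and $t\|H_i(j\omega_0)\|v_i$ to $y_i$. All $u_i$ and $y_i$ are now nonzero, and (15) persists by Proposition 1(iii). The real matrix

$$\hat M\doteq M^{(n+1)}-\frac{(u+M^{(n+1)}y)\,y^\top}{|y|^2}$$

satisfies $u=-\hat My$ and $\|\hat M-M^{(n+1)}\|=O(t)$.

*Part (d):* Let $\vartheta_i$ be the angle between $u_i$ and $y_i$. On a real plane containing both vectors, let $U_i$ be the rotation taking $u_i/|u_i|$ to $y_i/|y_i|$. On the orthogonal complement, let $U_i$ be multiplication by $e^{j\vartheta_i}$. Then $U_i$ is unitary and $\mathrm H\{U_i\}=(\cos\vartheta_i)I$. Thus $Z_i\doteq(|y_i|/|u_i|)U_i$ satisfies

$$Z_iu_i=y_i,\qquad \mathrm H\{Z_i\}=\frac{u_i^\top y_i}{|u_i|^2}I,\qquad \mathrm H\{Z_i^{-1}\}=\frac{u_i^\top y_i}{|y_i|^2}I.$$

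By (15), Proposition 3 in the Appendix applies to each pair $I_{n+1}\otimes H_i$, $Z_i$. It gives a common point $s_0$ with $\operatorname{Re}s_0>0$ and stable systems $\hat H_i$ with $\hat H_i(s_0)=Z_i$. Their feedthrough is unchanged, and their indices are at least $\nu_i-2\varepsilon$ and $\rho_i-2\varepsilon$.

For small $t$, the network formed by $\hat H$ and $\hat M$ is well posed. It has the pole $s_0$, because $(I+\hat M\hat H(s_0))u=0$. Finally, append one decoupled copy of the original network. The indices of $\operatorname{diag}(\hat H_i,H_i)$ lie in $[\nu_i-2\varepsilon,\nu_i]$ and $[\rho_i-2\varepsilon,\rho_i]$. This proves (ii). ∎

For two systems, the weights can be eliminated. The converse then needs neither replication nor a change of the coupling.

**Theorem 3** (Two systems). Consider the well-posed loop (3) of two stable systems without imaginary zeros. Suppose there is a $\delta>0$ such that, at each $\omega\in[0,\infty)$, at least one of the following holds:

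- **(A)** $\nu_1+\rho_2>0$ and $\nu_2^-\rho_2^-\le1-\delta$;
- **(B)** $\nu_2+\rho_1>0$ and $\nu_1^-\rho_1^-\le1-\delta$;
- **(C)** $\nu_1+\rho_2>0$ and $\nu_2+\rho_1>0$.

Then the loop is stable.

If no such $\delta$ exists, then for every $\varepsilon>0$ there are stable systems $\hat H_1,\hat H_2$ whose loop has a pole with positive real part. They have the same size and feedthrough as $H_1,H_2$, and their indices satisfy $\hat\nu_i\ge\nu_i-\varepsilon$ and $\hat\rho_i\ge\rho_i-\varepsilon$ at all frequencies.

*Proof.* Part (a) verifies (S), and Part (b) proves the converse.

*Part (a):* If $\alpha_1+\beta_1=\alpha_2+\beta_2$, then

$$Q=\operatorname{diag}\big((\alpha_2\nu_2+\beta_1\rho_1)I,\ (\alpha_1\nu_1+\beta_2\rho_2)I\big).$$

Under (C), take all weights equal to one. Under (A), Proposition 1(ii) shows that $\nu_1,\rho_1>0$ or $\nu_2,\rho_2>0$. In these two cases, take $(\alpha_1,\beta_1,\alpha_2,\beta_2)$ equal to $(1-t,t,0,1)$ and $(1,0,t,1-t)$, respectively. For small $t>0$, the weights are admissible and $\alpha_1\ge\beta_1$. No ordering is required for system 2, since $\ell_2\le1-\delta$. Case (B) is symmetric. Hence Theorem 2(i) applies.

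*Part (b):* Again we work with $\varepsilon\in(0,1)$ and tolerance $2\varepsilon$. Choose $\omega_0$ at which (A), (B) and (C) all fail for $\delta=\varepsilon^2$, and evaluate the indices there. If $\nu_1,\nu_2\le0$, then all four indices are nonpositive, and we set $z=j$.

Otherwise, by symmetry, let $\nu_1>0$. Then $\rho_1>0$, $\ell_1=0$ and $\nu_1\rho_1\le1$. So there is a $z\in\mathbb C$ with $\operatorname{Re}z=\nu_1$ and $|z|^2=\nu_1/\rho_1$, which gives $\operatorname{Re}(1/z)=\rho_1$. The failure of (B) gives $\operatorname{Re}(-1/z)\ge\nu_2$. The failure of (A) gives $\operatorname{Re}(-z)\ge\rho_2$ or $\ell_2>1-\varepsilon^2$.

In every case, Proposition 3 applies to $H_1$ with $Z_1=zI$ and to $H_2$ with $Z_2=-z^{-1}I$. It yields $\hat H_1(s_0)\hat H_2(s_0)=-I$ at a point with $\operatorname{Re}s_0>0$. ∎

**Remark 3.** Suppose only that (1a) or (1b) holds at each frequency. The weights in Part (a) are still admissible, and a partition of unity makes them continuous. Formula (9) then decides stability, whatever the deficit products are and even if the subsystems are unstable.

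### 3.4. Nonlinear and Time-varying Systems

In this subsection, each $H_i$ is a causal operator on the extended space $L_{2e}[0,\infty)$, and $\|\cdot\|$ also denotes the $L_2$ norm. We assume finite gain, that is, $\|H_i(u)\|\le\gamma\|u\|$ for $u\in L_2$. For a bounded measurable even weight $\nu$, set

$$\langle u,\nu u\rangle\doteq\frac1{2\pi}\int_{-\infty}^\infty u(j\omega)^*\nu(\omega)u(j\omega)\,d\omega.$$

We say that $H_i$ *has indices* $\nu_i,\rho_i$ if these are real scalar weights of this kind and

$$\langle u,y\rangle\ge\langle u,\nu_iu\rangle,\qquad\langle u,y\rangle\ge\langle y,\rho_iy\rangle\qquad\text{for all } u\in L_2,\ y=H_i(u). \tag{16}$$

For stable LTI systems, any such weights lying below the indices of Definition 2 qualify.

**Theorem 4** (Nonlinear networks). Let the $H_i$ be causal, of finite gain, and satisfy (16). Suppose that $I+\tau MH$ has a causal inverse on $L_{2e}$ for every $\tau\in[0,1]$. If constant weights $\alpha_i,\beta_i\ge0$ and some $\varepsilon>0$ satisfy

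$$\mathrm H\{[\alpha]M\}\succeq0,\qquad\mathrm H\{[\alpha-\beta]M\}\succeq0,\qquad Q(\omega)\succeq\varepsilon I\ \text{ for all }\omega,$$

then the map $r\mapsto(u,y)$ in (2) has finite $L_2$ gain. For the loop (3), such weights exist whenever $\nu_1+\rho_2\ge\varepsilon$ and $\nu_2+\rho_1\ge\varepsilon$ at all frequencies.

*Proof.* Part (a) derives an a priori bound, using weights that vary with the loop gain. Part (b) is the continuation argument of Megretski and Rantzer (1997).

*Part (a):* Let $u\in L_2$, $y=H(u)$ and $r=u+\tau My$. Choose $\tau_0\in(0,1]$ with $\tau_0\gamma\|M\|\le1/2$. If $\tau\le\tau_0$, then $\|u\|\le2\|r\|$.

For $\tau\in[\tau_0,1]$, multiply the two inequalities (16) by $\alpha_i/\tau^2$ and $\beta_i$, respectively. Sum them over $i$ and substitute $u=r-\tau My$. This gives

$$\langle y,Q_\tau y\rangle\le C(\|r\|\|y\|+\|r\|^2),$$

where $C$ is independent of $\tau$ and $u$, and

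$$\begin{aligned}Q_\tau&=\mathrm H\{[\alpha/\tau+\tau\beta]M\}+M^\top[\alpha\nu]M+[\beta\rho]\\&=Q+(1-\tau)\mathrm H\{[\alpha-\beta]M\}+\frac{(1-\tau)^2}{\tau}\mathrm H\{[\alpha]M\}\succeq\varepsilon I.\end{aligned}$$

Hence there is a constant $K$ with $\|u\|\le K\|u+\tau MH(u)\|$ for all $u\in L_2$ and $\tau\in[0,1]$.

*Part (b):* Suppose that $(I+\tau MH)^{-1}$ maps $L_2$ into $L_2$, as it does for $\tau=0$. Its gain is then at most $K$. By causality, $\|u\|_T\le K\|u+\tau MH(u)\|_T$ for all $u\in L_{2e}$, where $\|\cdot\|_T$ is the norm on $[0,T]$. If $|\tau'-\tau|K\gamma\|M\|\le1/2$, it follows that

$$\|u\|_T\le2K\|u+\tau'MH(u)\|_T.$$

So the inverse at $\tau'$ also maps $L_2$ into $L_2$. Finitely many such steps reach $\tau=1$. For the last statement, take all weights equal to one. ∎

### 3.5. Interpretation and Comparison to Existing Stability Theorems

The theorem of Jane-Soneira et al. (2026) is the special case of Theorem 3 in which (C) holds at all frequencies. The converse shows how far it can be relaxed. Suppose an index-based guarantee for two stable systems remains valid when the lower bounds on the indices are reduced by some positive constant. Then every pair it certifies satisfies the hypothesis of Theorem 3.

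Additive counts of unstable modes are known for constant supply rates with indefinite storage (Forni and Sepulchre, 2019). Chen et al. (2025) give frequency-wise graphical conditions under which the open-loop counts add up. Theorem 1 admits frequency-dependent supply rates of either sign and identifies the corrections $c_i$. Apart from (6) and well-posedness, the coupling does not enter (9). This is a consequence of the real coefficients, used in Part (c) of that proof.

The theorem of Megretski and Rantzer (1997) uses one multiplier along the entire homotopy. The constraints (16) are not preserved under scaling when the indices change sign. Theorem 4 handles this through the factor $\tau^{-2}$. It requires constant weights, so we do not claim the switching between (A) and (B) for nonlinear systems.

## 4. Illustrative Example

Consider the loop (3) with

$$H_1(s)=\frac4{s+1},\qquad H_2(s)=G(s)^2,\qquad G(s)=\frac{100(s+10)}{(s+1)(s+100)}.$$

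Set $t=\omega^2$ and $p(t)=(100-t)(t^2-6361t+10^4)$. Then

$$\nu_1=\frac4{1+t},\quad\rho_1=\frac14,\quad\nu_2=\frac{10^4p(t)}{(1+t)^2(10^4+t)^2},\quad\rho_2=\frac{p(t)}{10^4(100+t)^2}.$$

For $t\le100$, we have $-p(t)\le6361(100-t)(t-1)$. Therefore

$$-(1+t)\rho_2\le0.6361\cdot\frac{t}{(100+t)^2}\cdot t(100-t)\le0.6361\cdot\frac{2500}{400}<4,$$

so (1a) holds. Moreover, $\operatorname{Re}G(j\omega)>0$, so $H_2(j\omega)$ is never a negative real number. Since $\nu_2\rho_2=\cos^2\arg H_2$, the maximum of $\ell_2$ on this compact band is below one. Thus (A) holds for $\omega\le10$.

For $t\ge100$, we have $-p(t)<t^3$, so

$$-\nu_2<\frac{10^4t}{(10^4+t)^2}\le\frac14.$$

As $\ell_1=0$, (B) holds for $\omega\ge10$. By Theorem 3, the loop is stable.

Neither inequality in (1) holds at all frequencies. Indeed, $\rho_2\to-\infty$ as $\omega\to\infty$, and $\nu_2<-5$ at $\omega=2$. Hence neither the theorem of Jane-Soneira et al. (2026) nor the extended passivity theorem applies.

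If the loop gain is multiplied by $1/4$, the characteristic polynomial becomes

$$s^5+203s^4+10603s^3+40601s^2+230200s+1010000.$$

The first column of its Routh array has signs $+,+,+,+,-,+$, so two roots have positive real part. No test that implies stability at all reduced gains can therefore certify the loop as given. This includes Lemma III.1 of Liu et al. (2026) with arbitrary multipliers, and the Davis–Wielandt shell, scaled relative graph, gain and phase tests that it contains.

To see a nonzero correction in (9), take instead $H_1=2$ and $H_2=1/(s-1)$. The weights $(\alpha_1,\beta_1,\alpha_2,\beta_2)=(3/4,1/4,0,1)$ give $Q=\operatorname{diag}(1/8,1/2)$ and $x_2=\sqrt2-1$. Then $c_1=0$ and $c_2=-1$, which cancels $P_2=1$.

## 5. Conclusions and Future Work

For well-posed LTI networks with constant real coupling and separating supply rates, the number of unstable poles splits into subsystem contributions. This leads to index tests that extend the two-inequality theorem to networks and that are necessary in the approximate sense of Theorems 2 and 3. Under a uniform margin and well-posedness at reduced gains, the two-inequality theorem also holds for nonlinear time-varying systems of finite gain. We have not treated subsystems with imaginary poles, and a converse in the nonlinear setting remains to be found.

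## Appendix A. Auxiliary Propositions

**Proposition 2** (Zero phase change). Let $A(\omega)$ be a bounded continuous square matrix function on $[0,\infty)$. Suppose that $A(0)$ and all limit points as $\omega\to\infty$ are real. If no matrix in the closure of the range of $A$ has an eigenvalue in $(-\infty,0]$, then $\Delta\arg\det A=0$.

*Proof.* On this compact closure, the sum of the principal arguments of the eigenvalues is a continuous argument of the determinant. It vanishes at real matrices, because their nonreal eigenvalues occur in conjugate pairs. ∎

**Proposition 3** (Interpolation with a small loss in the indices). Let $G$ be square, proper, real rational and stable, without imaginary zeros. Denote its indices and deficit product by $\nu,\rho,\ell$. Let $\omega_0\ge0$ and $\varepsilon\in(0,1)$. Let $Z$ be a regular complex matrix with $\mathrm H\{Z\}\succeq\nu(\omega_0)I$, and suppose that

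$$\mathrm H\{Z^{-1}\}\succeq\rho(\omega_0)I\qquad\text{or}\qquad\ell(\omega_0)>1-\varepsilon^2. \tag{17}$$

Fix any $\omega_1>0$ sufficiently close to $\omega_0$. For all sufficiently small $\sigma>0$, there is a stable real rational $\hat G$ without imaginary zeros such that

$$\hat G(\sigma+j\omega_1)=Z,\qquad\hat G(\infty)=G(\infty),\qquad\hat\nu\ge\nu-2\varepsilon,\qquad\hat\rho\ge\rho-2\varepsilon.$$

*Proof.* Set $a=\varepsilon-\nu(\omega_0)$ and $b=\varepsilon-\rho(\omega_0)$, and define the open set

$$\mathcal K\doteq\{X:\ \mathrm H\{X\}+aI\succ0,\ \ \mathrm H\{X\}+bX^*X\succ0\}.$$

Its elements are regular, and the second inequality is equivalent to $\mathrm H\{X^{-1}\}+bI\succ0$. Fix $\omega_1>0$ at which both indices differ from their values at $\omega_0$ by less than $\varepsilon$. Then $X_0\doteq G(j\omega_1)\in\mathcal K$.

Parts (a) and (b) construct a proper stable rational function $X(\zeta)$, with complex coefficients, such that

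$$X(\infty)=X_0,\qquad X(1)=Z,\qquad X(j\mathbb R)\subset\mathcal K. \tag{18}$$

Part (c) inserts it into a narrow frequency band.

*Part (a):* Let $T_0,T_1$ lie in a connected open set $\mathcal U$ of matrices. We construct a proper stable rational function that maps the closed right half-plane into $\mathcal U$, with values $T_0$ at $\infty$ and $T_1$ at $1$.

By the Weierstrass theorem and an affine correction at the endpoints, there is a polynomial path $\Gamma:[0,1]\to\mathcal U$ from $T_0$ to $T_1$. It maps a complex neighborhood of $[0,1]$ into $\mathcal U$. Define

$$\phi(\zeta)=\frac1k\sum_{l=0}^k\frac{2^l}{h\zeta+2^l},$$

where $h>0$ is chosen so that $\phi(1)=1$. On the imaginary axis, $0\le\operatorname{Re}\phi\le1+1/k$. Also $|\operatorname{Im}\phi|\le4/k$ there, because $\sum_l\min\{2^l/t,\,t/2^l\}\le4$ for $t>0$. By the maximum principle, these bounds hold in the closed right half-plane. For large $k$, the function $\Gamma\circ\phi$ is as required.

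*Part (b):* We distinguish two cases.

*Case $a\le0$ or $ab\le1$.* The second alternative in (17) would give $a>0$ and $ab\ge\ell(\omega_0)+\varepsilon^2>1$. So the first alternative holds, and $Z\in\mathcal K$. Choose $p>0$ with $a\le p$ and $bp\le1$. Under the substitution $T=(X+pI)^{-1}$, the inequalities defining $\mathcal K$ become

$$\mathrm H\{T\}\succ(p-a)T^*T,\qquad bI+(1-2bp)\mathrm H\{T\}\succ p(1-bp)T^*T.$$

They define a convex set of regular matrices. Hence $\mathcal K$ is connected, and Part (a) gives (18).

*Case $a>0$ and $ab>1$.* Choose $p>q>0$ with $p+q=2a$ and $pq=a/b$. For every vector $v$,

$$\begin{aligned}|(X+pI)v|^2-|(X+qI)v|^2&=2(p-q)\,v^*(\mathrm H\{X\}+aI)v,\\ p^2|(X+qI)v|^2-q^2|(X+pI)v|^2&=2pq(p-q)\,v^*(\mathrm H\{X\}+bX^*X)v.\end{aligned}$$

Thus $T=(X+qI)(X+pI)^{-1}$ maps $\{X:\mathrm H\{X\}+aI\succ0\}$ bijectively onto $\{T:\|T\|<1\}$, with inverse

$$X=(I-T)^{-1}(pT-qI). \tag{19}$$

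The image of $\mathcal K$ is the set $\mathcal U$ of matrices with all singular values in $(q/p,1)$. This set is open, and it is connected by the singular value decomposition.

Let $T_0\in\mathcal U$ and $T_1$ be the images of $X_0$ and $Z$. Since $\|T_1\|<1$, the polar decomposition gives $T_1=\gamma UC$ with $U$ unitary, $q/p<\gamma<1$ and $0\preceq C\prec I$. Set

$$S=(I-C)(I+C)^{-1}\succ0,\qquad B(\zeta)=(\zeta I-S)(\zeta I+S)^{-1}.$$

Then $B$ is stable and unitary on the imaginary axis, with $B(\infty)=I$ and $B(1)=C$.

Apply Part (a) to $T_0$ and $\gamma U$, and multiply the result on the right by $B$. The product $T(\zeta)$ satisfies $T(\infty)=T_0$, $T(1)=T_1$ and $T(j\mathbb R)\subset\mathcal U$. Its norm is below one in the closed right half-plane. Hence (19) defines a stable function satisfying (18).

*Part (c):* Set $E=X-X_0$ and $E^c(\zeta)=\overline{E(\bar\zeta)}$. Both functions are stable and strictly proper. Let

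$$g(s)=\left(\frac{2\omega_1s}{(s+\omega_1)^2}\right)^k,$$

with $k\ge1$ so large that $|g(j\omega)|\,\|G(j\omega)^{-1}\|^2$ is bounded. Note that $g(j\omega_1)=1$ and $|g(j\omega)|\le1$. Define

$$\hat G(s)=G(s)+g(s)\left(E\Big(\frac{s-j\omega_1}\sigma\Big)+E^c\Big(\frac{s+j\omega_1}\sigma\Big)+R_0+\frac{R_1}{s+1}\right)$$

with real matrices $R_0,R_1$. This function is real rational and stable, and $\hat G(\infty)=G(\infty)$.

If $R_0=R_1=0$, then $\hat G(\sigma+j\omega_1)\to Z$ as $\sigma\to0$. The numbers $1$ and $1/(1+j\omega_1)$ are linearly independent over $\mathbb R$. So we can choose $R_0,R_1$, tending to zero with $\sigma$, such that $\hat G(\sigma+j\omega_1)=Z$ exactly.

It remains to bound the indices. For $|\omega-\omega_1|\le\eta$, the difference between $\hat G(j\omega)$ and $X(j(\omega-\omega_1)/\sigma)$ tends to zero uniformly as $\eta,\sigma\to0$. The set $X(j\mathbb R\cup\{\infty\})$ is compact in $\mathcal K$. Hence we can fix $\eta>0$ such that $\hat G(j\omega)\in\mathcal K$ on this band for all small $\sigma$. We also choose $\eta$ so that $\nu$ and $\rho$ stay within $\varepsilon$ of their values at $\omega_0$. The required bounds then hold on the band.

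At all other $\omega\ge0$, we have $\|\hat G(j\omega)-G(j\omega)\|\le o(1)|g(j\omega)|$ uniformly as $\sigma\to0$. By the choice of $k$ and a Neumann series, $\hat G(j\omega)$ is regular there for small $\sigma$, and both $\hat G-G$ and $\hat G^{-1}-G^{-1}$ tend to zero uniformly. Thus the bounds hold at these frequencies as well. ∎
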